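# Optimal instruments and confidence sets under a sparsity certificate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a low-dimensional structural equation, moment conditions built on well-chosen instruments attain the efficiency bound. We determine what remains of this principle when there are $K$ regressors, possibly more than observations, and at most $s$ coefficients are non-zero. The first stage is an arbitrary matrix and the loss is an arbitrary seminorm. If the error vector is only known to be sub-Gaussian, the sensitivity of the best instruments gives the minimax risk, up to absolute constants and a doubling of $s$. If the errors are known to be independent and Gaussian, no procedure improves on that sensitivity by more than a factor of order $(s\log(eK/s))^{1/6}$. The exponent $1/6$ is exact. In a model where instruments can have direct effects, every interval for one coefficient obtained by inverting a test on the residuals is too long by a factor of order at least $s^{1/6}/\log s$. We also give self-normalized confidence sets that are robust to weak identification and attain the sensitivity bound with endogenous regressors and unknown variance.

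## 1. Introduction

We study the structural equation and first stage
$$y_i=x_i^T\beta+u_i,\qquad x_i=a_i+v_i,\qquad i=1,\dots,n. \tag{1.1}$$
The regressors $x_i\in\mathbb R^K$ can be correlated with $u_i$, and $K$ can exceed $n$. We condition on the exogenous variables. Thus the vectors $a_i$ are deterministic, the errors $(u_i,v_i)$ are centered, and every deterministic vector in $\mathbb R^n$ is a valid instrument. All that is known about $\beta$ is an upper bound $s$ on its number of non-zero coordinates. Gautier and Tsybakov (2012) call this bound a *sparsity certificate*.

For fixed $K$ and homoscedastic errors, Chamberlain (1987) shows that the $K$ instruments $a_i$ attain the efficiency bound. For large $K$, Gautier and Tsybakov (2012) construct confidence sets from any given list of instruments. The size of their sets is governed by quantities called *sensitivities*. They leave three related questions open: whether such sets are optimal, what optimal instruments are in high dimension, and what the minimax lower bounds are when the numbers of instruments and regressors differ. Two examples show what an answer has to cover.

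**Example 1. The classical instruments are not enough.** Let the first stage have two unit columns at a small angle $t$. The combination with coefficients $(1,-1)$ has inner products of size $1-\cos t$ with these columns. If the columns serve as instruments, a sup-norm constraint on the moments therefore leaves an uncertainty of order $t^{-2}$ on the coefficients. Least squares on the first stage has an error of order $t^{-1}$. An efficiency statement must optimize over the instruments.

**Example 2. Unknown exclusion restrictions.** An instrument that may affect the outcome directly is also entered as a regressor, as in Kolesár et al. (2015). The first stage of an endogenous regressor is then close to a combination of other regressors, and sparsity contributes to identification. To cover such models we make no restricted eigenvalue or isometry assumption.

We answer the three questions for every first stage and every seminorm loss. Optimal instruments are those that maximize a weighted sensitivity. They are efficient when only the tails of the moments are known. When the errors are known to be independent and Gaussian, they need not be efficient. The largest possible loss is then $s^{1/6}$, up to logarithmic factors.

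Earlier work on sensitivities gives sufficient conditions for good estimation; see Dobriban and Fan (2016), Gautier, Rose and Tsybakov (2018), and Belloni, Hansen and Newey (2022). The lower bounds of Raskutti, Wainwright and Yu (2011), Verzelen (2012), and Cai and Guo (2017) match upper bounds for regular designs.

The closest results concern linear inverse problems. Donoho (1994) shows that affine estimators of a linear functional are nearly minimax on convex sets. Juditsky and Nemirovski (2011, 2020, 2026) optimize *contrasts*, which play the role of instruments, for sparse and for convex signal sets. They prove near-optimality for several structured classes. A sparsity certificate, however, defines a union of $\binom Ks$ subspaces. For such unions, the general comparison known to us rests on two-point tests and a union bound, as in Cai and Low (2004). It loses a factor $(s\log(eK/s))^{1/2}$.

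Our lower bounds use an idea from the work of Hua, Song and Tudose (2026) on Talagrand's convexity problem. The idea is to represent prescribed points as the barycenters of strongly log-concave pieces of a Gaussian measure. We prove the version that we need. Other borrowed tools are credited where they appear.

## 2. Basic Definitions and Notation

In matrix form, (1.1) reads $Y=X\beta+U$ and $X=A+V$. We assume that $A\ne0$. The support of $\beta$ is $J(\beta)$. For $1\le s\le K$, set
$$\Theta_s=\{\beta\in\mathbb R^K:|J(\beta)|\le s\},\qquad m(s)=s\log(eK/s).$$
For $s>K$, set $\Theta_s=\mathbb R^K$ and $m(s)=K$.

The loss $\ell$ is any seminorm on $\mathbb R^K$ that is not identically zero. It can be the absolute value of one coefficient or the $\ell_p$ norm of a block. Diameters are measured in $\ell$.

We write $|\cdot|_p$ for $\ell_p$ norms, $|\cdot|_F$ for the Frobenius norm and $I$ for the identity matrix. Kullback–Leibler divergence is denoted by $\mathrm{KL}$ and mutual information by $\mathrm{MI}$. The letters $\xi$ and $G$ denote standard Gaussian vectors. Positive constants $c,C$ are absolute unless a subscript shows otherwise.

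A vector $U$ is *sub-Gaussian* if $\mathbb E\exp(t^TU)\le\exp(|t|_2^2/2)$ for all $t$. Its coordinates need not be independent.

Our benchmark is the model
$$Y=A\beta+U \tag{2.1}$$
with known $A$. It is the submodel $V=0$ of (1.1). When $U=\xi$, its information matrix $A^TA$ is the one that appears in Chamberlain's bound.

Let $R(s)$ be the infimum of the radii $\rho$ for which some estimator in (2.1), with $U=\xi$, satisfies
$$\mathbb P\big(\ell(\widehat\beta-\beta)\le\rho\big)\ge0.9\qquad\text{for all }\beta\in\Theta_s. \tag{2.2}$$
Define $\overline R(s)$ in the same way, requiring (2.2) for all sub-Gaussian laws of $U$. Then $R(s)\le\overline R(s)\le\infty$.

These radii also bound confidence sets. Suppose that, uniformly over $\Theta_s$, a set has coverage $0.95$ and has diameter at most $\rho$ with probability $0.95$. Then any point selected from it satisfies (2.2).

## 3. Sensitivity Characteristics and Optimal Instruments

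A *system of instruments* is a finite ordered list $Z=(z_1,\dots,z_L)$ of unit vectors in $\mathbb R^n$. It defines the seminorm
$$\|w\|_Z=\max_{l\le L}\frac{|z_l^Tw|}{\sqrt{\log(el)}}\le|w|_2 .$$
The weights replace the usual common factor $\sqrt{\log L}$, so that early instruments do not pay for later ones. By the union bound, every sub-Gaussian $U$ satisfies
$$\mathbb P(\|U\|_Z>t)\le2\sum_{l\ge1}(el)^{-t^2/2}\le4e^{-t^2/2},\qquad t\ge2. \tag{3.1}$$

Define the *sensitivity* and the *optimal sensitivity* by
$$\kappa(s,Z)=\inf_{\Delta\in\Theta_s:\ \ell(\Delta)=1}\|A\Delta\|_Z,\qquad \kappa^*(s)=\sup_Z\kappa(s,Z).$$
The quantity $1/\kappa(s,Z)$ is a weighted population version of the ratio $r/\kappa$ in Gautier and Tsybakov (2012). We take the infimum over sparse vectors. Their larger cone comes from the $\ell_1$ relaxation used for computation.

**Definition 3.1.** A system $Z$ is *optimal at level $s$* if
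$$\kappa(s,Z)\ge\tfrac12\kappa^*(s)\qquad\text{and}\qquad|A\Delta|_2\le6\sqrt{m(s)}\,\|A\Delta\|_Z\quad\text{for all }\Delta\in\Theta_s. \tag{3.2}$$

**Proposition 3.2.** *An optimal system always exists. It can be chosen in the column space of $A$, with $\log L\le36\,m(s)$.*

Thus optimal instruments are linear combinations of the classical ones, although there can be many more than $K$ of them.

## 4. Summary of the Main Results

Section 5 proves that, for all $A$, $\ell$ and $s$,
$$\frac{c}{\kappa^*(s)}\le\overline R(s)\le\frac6{\kappa^*(2s)},\qquad\quad\frac{c}{m(s)^{1/6}\,\kappa^*(s)}\le R(s)\le\frac6{\kappa^*(2s)}.$$

Section 6 constructs confidence sets in (1.1) with unknown variance. They are valid for every first stage. Under a condition on the concentration parameter, optimal instruments give them a diameter of order at most $\sigma/\kappa^*(2s)$.

Section 7 shows that the exponent $1/6$ cannot be lowered. The obstruction applies to every test of the residuals, linear or not. It persists when the competing procedure is given a certificate that is larger by any fixed factor.

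Section 8 treats other parameter sets and an estimated first stage. The proofs are in the appendix.

These results concern statistical efficiency. We do not give a polynomial-time algorithm for the optimal instruments or for the resulting sets.

## 5. Minimax Lower Bounds

The first theorem is an analog of Chamberlain's theorem under a sparsity certificate. Its model retains only the property on which moment-based confidence sets rest, namely a Gaussian tail bound for each moment.

**Theorem 5.1.** *For every matrix $A$, every loss $\ell$ and every $s\ge1$,*
$$\frac{c}{\kappa^*(s)}\le\overline R(s)\le\frac{6}{\kappa^*(2s)} .$$

The least favorable errors in Theorem 5.1 can be dependent. When the errors are independent, nonlinear statistics carry further information. The next theorem, which is our main result, limits how much.

**Theorem 5.2.** *For every matrix $A$, every loss $\ell$ and every $s\ge1$,*
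$$R(s)\ge\frac{c}{m(s)^{1/6}\,\kappa^*(s)} .$$

This lower bound carries over to every class of error distributions that contains the standard Gaussian law. It requires no relation between $n$, $K$ and $s$.

Here is an informal account of the exponent. Take a random direction that no instrument can distinguish from noise, and shrink it by a factor $\varepsilon$. Second moments of the data reveal about $\varepsilon^4m(s)$ units of information on this direction, but they are blind to its sign. Each unit helps to choose an instrument and yields about $\varepsilon^2$ units of information on the sign. The sign therefore stays hidden until $\varepsilon^6m(s)$ is of order one.

For some designs there is no loss. If $A=I$ and $\ell=|\cdot|_2$, the minimax radius is known to be of order $\sqrt{m(s)}$, and (3.2) gives $1/\kappa^*(s)\le6\sqrt{m(s)}$.

## 6. Confidence Sets

In this section the pairs $(u_i,v_i)$ are i.i.d. centered Gaussian, with $\operatorname{Var}(u_i)=\sigma^2>0$ and $\operatorname{Var}(v_i)=\Omega$. Their covariance matrix is unknown, and the correlation between $u_i$ and $v_i$ is unrestricted. For $0<\alpha\le1/2$, set $r=\sqrt{2\log(4/\alpha)}$ and
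$$\widehat{\mathcal C}(s,Z)=\Big\{b\in\Theta_s:\ \|Y-Xb\|_Z\le r\,|Y-Xb|_2/\sqrt n\Big\}.$$
This is a weighted, homoscedastic version of the self-normalized sets of Gautier, Rose and Tsybakov (2018) and Gautier and Rose (2022).

**Theorem 6.1.** *Let $\beta\in\Theta_s$ and $m=m(2s)$.*

*(i) For every $A$ and every system $Z$, we have $\mathbb P(\beta\in\widehat{\mathcal C}(s,Z))\ge1-\alpha$.*

*(ii) There is a constant $C_\alpha$ with the following property. Let $Z$ be optimal at level $2s$, and suppose that*
$$n\ge C_\alpha m,\qquad|A\Delta|_2^2\ge C_\alpha m^2\,\Delta^T\Omega\Delta\quad\text{for all }\Delta\in\Theta_{2s}. \tag{6.1}$$
*Then, with probability at least $1-2\alpha$,*
$$\operatorname{diam}\widehat{\mathcal C}(s,Z)\le\frac{32\,r\sigma}{\kappa^*(2s)}\le Cr\sigma\min\big\{\overline R(2s),\ m^{1/6}R(2s)\big\}.$$

The second condition in (6.1) is a lower bound on the concentration parameter of each sparse combination of regressors. It holds automatically when $V=0$, and it does not restrict the conditioning of $A$. Coverage does not depend on it.

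## 7. A Model with Possibly Non-valid Instruments

Consider (2.1) with $U=\xi$. Any Borel set $\mathcal K\subseteq\mathbb R^n$ with $\mathbb P(\xi\in\mathcal K)\ge1-\alpha$ defines the confidence set
$$\widehat{\mathcal C}_{\mathcal K}=\{b\in\Theta_s:\ Y-Ab\in\mathcal K\}.$$
The region $\mathcal K$ can depend on $A$ and need not be convex. This class includes Anderson–Rubin sets and sup-norm or self-normalized sets with any instruments. The *STIV* sets of Gautier and Tsybakov (2012) based on a certificate contain a set of this form, as their coverage proof shows.

**Theorem 7.1.** *Fix an integer $q\ge1$ and let $\ell(\Delta)=|\Delta_1|$. For every large integer $k$ and $s=8k^3$, there is a matrix $A$ with $n,K\le s^{C_q}$ such that the following holds.*

*(i) $R(qs)\le C_q\,s^{1/6}$.*

*(ii) $1/\kappa^*(s)\ge c_q\,s^{1/3}/\log s$.*

*(iii) For every $\mathcal K$ as above and every $\beta\in\Theta_{s/2}$,*
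$$\mathbb P\big(\operatorname{diam}\widehat{\mathcal C}_{\mathcal K}\ge c_q\,s^{1/3}/\log s\big)\ge1-2\alpha-o(1),$$
*where $o(1)\to0$ as $k\to\infty$, uniformly in $\mathcal K$ and $\beta$.*

The ratio of the bounds in (ii) and (i) is of order $s^{1/6}/\log s$. Theorem 5.2 is therefore sharp up to a factor $(\log s)^{7/6}$, even for a single coefficient.

We now describe the model. Set
$$d=16qk,\qquad p=4d,\qquad N=k^{64q+3},\qquad B=\lceil256k^2\log N\rceil .$$
The parameter consists of $\beta_1$ and $N$ groups $(\gamma_j,\theta_j,\psi_j)\in\mathbb R\times\mathbb R^B\times\mathbb R^{k^2}$. The observations are
$$
\begin{aligned}
Y^{(1)}&=\gamma+\xi^{(1)},&\qquad Y^{(2)}&=H\gamma+\xi^{(2)},\\
Y^{(3)}_{ji}&=\gamma_j+\theta_{ji}+\xi^{(3)}_{ji},&\qquad Y^{(4)}&=\Lambda F\beta+\xi^{(4)},
\end{aligned} \tag{7.1}
$$
for $j\le N$ and $i\le B$. The $p\times N$ matrix $H$ and the large number $\Lambda$ are chosen in the proof.

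The vector $F\beta$ stacks $\beta_1-\sum_j\gamma_j$ and the $N$ vectors $\psi_j-Q(\gamma_j,\theta_j)$. Here $Q$ is a $k^2\times(B+1)$ matrix whose square submatrices are all invertible, for instance a Cauchy matrix.

System (7.1) can be read as a reduced form. Treatment $j$ has coefficient $\gamma_j$, one instrument known to be valid, and $B$ instruments with possible direct effects $\theta_{ji}$. A further $p$ instruments move all the treatments. The last block makes $\beta_1$ the total effect and makes the certificate count active groups.

Sparse direct effects can hide a treatment from every moment condition fixed in advance. Unless they are numerous, they cannot hide it from a sum of squares. The estimator in (i) uses these sums of squares to select its instruments after seeing the outcomes.

## 8. Further Results

### 8.1. Other Parameter Sets

The proofs of the lower bounds in Section 5 use only two properties of $\Theta_s$. It is stable under multiplication by real numbers, and the unit vectors of $A\Theta_s$ have a $1/2$-net of cardinality at most $e^{3m(s)}$.

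Both lower bounds therefore hold for any set $\Theta$ with these properties, with the corresponding $m\ge1$ in place of $m(s)$. This covers group sparsity and rank restrictions on a matrix of coefficients.

### 8.2. An Estimated First Stage

As in the classical theory, optimal instruments depend on $A$. Let $\widehat A$ be an estimate from an independent sample, on which we condition. Theorem 6.1(i) holds whatever its quality.

**Proposition 8.1.** *Let $m=m(2s)$, and suppose that $|(\widehat A-A)\Delta|_2\le|A\Delta|_2/(24\sqrt m)$ for all $\Delta\in\Theta_{2s}$. If $\widehat Z$ is optimal at level $2s$ for $\widehat A$, then Theorem 6.1(ii) holds for $\widehat{\mathcal C}(s,\widehat Z)$, with larger constants.*

## 9. Appendix

### 9.1. Facts on Gaussian Measures

**(F1)** For every seminorm $\nu$ on $\mathbb R^n$, there are unit vectors $z_1,z_2,\dots$ such that
$$\nu(x)\le C\,\mathbb E\nu(G)\,\sup_l\frac{|z_l^Tx|}{\sqrt{\log(el)}}\qquad\text{for all }x.$$
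This is the convex hull form of the majorizing measure theorem, applied to the dual unit ball of $\nu$ (Talagrand 1987; 2005, Theorem 2.1.8).

**(F2)** A vector $M$ is *strongly log-concave* if its density is $\exp(-|x|_2^2/2-\varphi(x))$ with $\varphi$ convex. It then satisfies $\operatorname{Var}f(M)\le\mathbb E|\nabla f(M)|_2^2$ for smooth Lipschitz $f$ (Brascamp and Lieb 1976). In particular, $\operatorname{Var}M\preceq I$. Applying this bound to the exponential tilts of the law shows that $M-\mathbb EM$ is sub-Gaussian.

**(F3)** If the law of $Y$ has a smooth positive density $f$ with respect to $\mathcal N(0,vI)$, then
$$\mathrm{KL}\big(Y,\mathcal N(0,vI)\big)\le\tfrac v2\,\mathbb E|\nabla\log f(Y)|_2^2 .$$
If $G'$ has an arbitrary law and $\xi$ is independent of $G$ and $G'$, then
$$\mathrm{KL}(tG'+\xi,\ tG+\xi)\le t^2\,\mathrm{KL}(G',G).$$
These follow from the Gaussian logarithmic Sobolev inequality and the decay of entropy along the Ornstein–Uhlenbeck semigroup (Bakry, Gentil and Ledoux 2014, Chapter 5).

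**(F4)** Consider an $n_1\times n_2$ standard Gaussian matrix with $n_1\ge n_2$. Its largest singular value exceeds $\sqrt{n_1}+\sqrt{n_2}+t$ with probability at most $e^{-t^2/2}$. Its smallest singular value is below $\sqrt{n_1}-\sqrt{n_2}-t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001).

### 9.2. Two Lemmas

The first lemma says that a finite set of directions is either detected by some system of instruments or can be hidden inside a Gaussian vector.

**Lemma 9.1.** *There is an absolute constant $c_1>0$ with the following property. Let $w_1,\dots,w_N\in\mathbb R^n$ and set $w_{-j}=-w_j$. At least one of the following holds.*

*(a) There is a system $Z$ with $\|w_j\|_Z\ge c_1$ for all $j$.*

*(b) There are a standard Gaussian vector $G$ and a random index $\iota\in\{\pm1,\dots,\pm N\}$ such that, given $\iota=i$, the vector $G$ is strongly log-concave with mean $w_i$.*

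**Proof.** For $\lambda=(\lambda_1,\dots,\lambda_N)\in(\mathbb R^n)^N$, set $\lambda_{-j}=-\lambda_j$ and
$$f_\lambda(x)=\max_i\lambda_i^T(x-w_i),\qquad\Psi(\lambda)=\mathbb E\log\sum_i\exp\big(\lambda_i^T(G-w_i)\big).$$
Then $\Psi(\lambda)\ge\mathbb Ef_\lambda(G)$. The right-hand side is continuous and positively homogeneous in $\lambda$.

*Case 1: $\mathbb Ef_\lambda(G)>0$ for all $\lambda\neq0$.* Then $\Psi$ is coercive and has a minimizer $\lambda$. Let
$$\pi_i(x)=\frac{\exp(\lambda_i^T(x-w_i))}{\sum_{i'}\exp(\lambda_{i'}^T(x-w_{i'}))}.$$
Since $\pi_{-j}(x)=\pi_j(-x)$, the gradient of $\Psi$ with respect to $\lambda_j$ equals $2\,\mathbb E[\pi_j(G)(G-w_j)]$. This gradient vanishes. Draw $\iota$ with $\mathbb P(\iota=i\mid G)=\pi_i(G)$. Then $\mathbb E[G\mid\iota=i]=w_i$ for all $i$. Each $\pi_i$ is log-concave, so (b) holds.

*Case 2: $\mathbb Ef_\lambda(G)\le0$ for some $\lambda\ne0$.* Write
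$$f(x)=f_\lambda(x)=\max_{j\ge1}\big(|\lambda_j^Tx|-t_j\big),\qquad t_j=\lambda_j^Tw_j.$$
All the $t_j$ are positive. Otherwise $f$ would be non-negative and not identically zero, and its mean would be positive. The seminorm $\nu(x)=\max_j|\lambda_j^Tx|/t_j$ satisfies $\nu(w_j)\ge1$ and $\{\nu\le1\}=\{f\le0\}$.

Since $f$ is convex, the distribution function $\Phi$ of $f(G)$ is log-concave by Prékopa's theorem. Moreover, $\Phi(f(G))$ stochastically dominates a uniform variable. Jensen's inequality gives
$$\log\Phi(0)\ge\log\Phi(\mathbb Ef(G))\ge\mathbb E\log\Phi(f(G))\ge-1.$$
Hence $\mathbb P(\nu(G)\le1)\ge1/e$.

Considering one linear form at a time, we obtain $|\lambda_j|_2/t_j\le e$, so $\nu$ is $e$-Lipschitz. Gaussian concentration then gives $\mathbb E\nu(G)\le1+\sqrt2e<5$. Apply (F1), and keep a finite initial segment of the sequence that attains half the supremum at every $w_j$. This proves (a). $\square$

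The second lemma shows that a small strongly log-concave vector can be absorbed into Gaussian noise of suitable covariance, at a cost of order $\varepsilon^6$. The proof combines the Stein kernel of Courtade, Fathi and Pananjady (2019), a score formula in the style of Ledoux, Nourdin and Peccati (2015), and a maximal correlation bound as in Klartag and Ordentlich (2025).

**Lemma 9.2.** *Let $M$ be centered and strongly log-concave, with covariance $\Sigma$, and let $\varepsilon>0$. Let $\eta\sim\mathcal N(0,I+\varepsilon^2(I-\Sigma))$, with $M,\eta,\xi$ independent. Then, with $v=2+\varepsilon^2$,*
$$\mathrm{KL}\big(\varepsilon M+\eta+\xi,\ \mathcal N(0,vI)\big)\le\tfrac14\,\varepsilon^6\operatorname{tr}(I-\Sigma).$$

**Proof.** By (F2), every smooth Lipschitz $f$ satisfies
$$|\mathbb E[M_if(M)]|\le\Sigma_{ii}^{1/2}\big(\mathbb E|\nabla f(M)|_2^2\big)^{1/2}.$$
The Riesz representation theorem gives a matrix field $\tau$, with rows $\tau_i$, such that
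$$\mathbb E[M_if(M)]=\mathbb E[\tau_i(M)^T\nabla f(M)],\qquad\mathbb E|\tau_i(M)|_2^2\le\Sigma_{ii}. \tag{9.1}$$
Taking $f$ linear shows that $\mathbb E\tau(M)=\Sigma$. Since $0\preceq\Sigma\preceq I$,
$$\mathbb E|\tau(M)-\Sigma|_F^2\le\operatorname{tr}(\Sigma-\Sigma^2)\le\operatorname{tr}(I-\Sigma).$$

Let $Y_1=\varepsilon M+\eta$. For bounded measurable $g$, set $f(x)=\mathbb Eg(\varepsilon x+\eta)$. Then
$$\nabla f(x)=\varepsilon\,\mathbb E\big[(\operatorname{Var}\eta)^{-1}\eta\,g(\varepsilon x+\eta)\big].$$
Because $\operatorname{Var}\eta\succeq I$, we have $|\nabla f(x)|_2^2\le\varepsilon^2\,\mathbb Eg(\varepsilon x+\eta)^2$. By (F2), $\operatorname{Var}f(M)\le\varepsilon^2\,\mathbb Eg(Y_1)^2$.

By duality, conditioning on $Y_1$ multiplies the $L^2$ norm of a centered function of $M$ by at most $\varepsilon$. Thus $\bar\tau=\mathbb E[\tau(M)-\Sigma\mid Y_1]$ satisfies
$$\mathbb E|\bar\tau|_F^2\le\varepsilon^2\operatorname{tr}(I-\Sigma). \tag{9.2}$$

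Let $Y=Y_1+\xi$, and let $\varphi$ be a smooth vector field with compact support and Jacobian $D\varphi$. By (9.1) and Gaussian integration by parts,
$$
\begin{aligned}
\mathbb E[Y^T\varphi(Y)]-v\,\mathbb E\operatorname{div}\varphi(Y)&=\varepsilon^2\,\mathbb E\langle\tau(M)-\Sigma,D\varphi(Y)\rangle\\
&=\varepsilon^2\,\mathbb E\langle\bar\tau,D\varphi(Y)\rangle=\varepsilon^2\,\mathbb E[(\bar\tau\xi)^T\varphi(Y)].
\end{aligned}
$$
If $f_Y$ is the density of $Y$ with respect to $\mathcal N(0,vI)$, the left-hand side equals $v\,\mathbb E[\nabla\log f_Y(Y)^T\varphi(Y)]$. Hence
$$\nabla\log f_Y(Y)=(\varepsilon^2/v)\,\mathbb E[\bar\tau\xi\mid Y].$$
By (F3), the divergence is at most $\varepsilon^4\,\mathbb E|\bar\tau|_F^2/(2v)$. Now use (9.2) and $v\ge2$. $\square$

### 9.3. Proofs

**Proof of Proposition 3.2.** Write $m=m(s)$. We may assume that $s\le K$. Given two systems $Z'$ and $Z''$, list their instruments alternately. Since $\log(2el)\le2\log(el)$, the merged system $Z$ satisfies
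$$\|w\|_Z\ge2^{-1/2}\max(\|w\|_{Z'},\|w\|_{Z''}). \tag{9.3}$$

For each set of $s$ columns of $A$, take a $1/2$-net of the unit sphere of their span. The union $Z^0$ of these nets can be chosen with at most $\binom Ks5^s\le e^{3m}$ elements. Therefore
$$|A\Delta|_2\le4\sqrt m\,\|A\Delta\|_{Z^0}\qquad\text{for all }\Delta\in\Theta_s. \tag{9.4}$$
Merging $Z^0$ with a system of sensitivity at least $\kappa^*(s)/\sqrt2$ gives (3.2).

Next, project the instruments on the column space of $A$, delete the zero vectors and normalize the others. This does not decrease any $\|A\Delta\|_Z$. Finally, by the second inequality in (3.2), instruments with $\log(el)>36m$ never attain the maximum at a non-zero point of $A\Theta_s$. They can be deleted. $\square$

**Proof of Theorems 5.1 and 5.2.** For the upper bound, let $\widehat\beta$ minimize $\|Y-Ab\|_Z$ over $b\in\Theta_s$. By (3.1), with probability at least $0.9$,
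$$\|A(\widehat\beta-\beta)\|_Z\le2\|U\|_Z\le6.$$
Since $\widehat\beta-\beta\in\Theta_{2s}$, we obtain $\overline R(s)\le6/\kappa(2s,Z)$ for every $Z$.

We prove the two lower bounds together. There is nothing to prove when the minimax radius is infinite. Write $m=m(s)$.

- In the sub-Gaussian case, take $\rho>\overline R(s)$ and $\varepsilon=1$.
- In the Gaussian case, take $\rho>R(s)$ and $\varepsilon=(100m)^{-1/6}$.

In each case, let $\widehat\beta$ satisfy (2.2). It suffices to show that $\kappa^*(s)\ge c\varepsilon/\rho$.

*Step 1. Reduction to a coupling.* Consider the bounded set
$$\mathcal S=\{A\Delta:\ \Delta\in\Theta_s,\ \ell(\Delta)=9\rho/\varepsilon,\ |A\Delta|_2\le\sqrt m\}.$$
If it is empty, (9.4) gives the claim. Otherwise, choose a finite $(c_1/2)$-net $w_1,\dots,w_N$ of $\mathcal S$, with $w_j=A\Delta_j$ and $\Delta_j$ as in the definition of $\mathcal S$. Apply Lemma 9.1.

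If (a) holds, the resulting system has seminorm at least $c_1/2$ on $\mathcal S$. Merge it with $Z^0$. By (9.3) and (9.4), the merged system satisfies $\|A\Delta\|_Z\ge c$ whenever $\Delta\in\Theta_s$ and $\ell(\Delta)=9\rho/\varepsilon$. This gives the claim.

It remains to exclude (b). Suppose that it holds. Set $\Delta_{-j}=-\Delta_j$ and
$$M=G-w_\iota,\qquad\Sigma_\iota=\operatorname{Var}(G\mid\iota).$$
Then $0\preceq\Sigma_\iota\preceq I$. Since $\mathbb E|G|_2^2=n$,
$$\mathbb E\operatorname{tr}(I-\Sigma_\iota)=\mathbb E|w_\iota|_2^2\le m. \tag{9.5}$$

*Step 2. Two observations with opposite parameters.* In the sub-Gaussian case, set $\eta=0$. In the Gaussian case, given $(G,\iota)$, draw
$$\eta\sim\mathcal N\big(0,I+\varepsilon^2(I-\Sigma_\iota)\big).$$
Let $\xi_+$ and $\xi_-$ be independent of each other and of $(G,\iota,\eta)$. Set $T_\pm=\pm\varepsilon G+\xi_\pm$. Then
$$T_\pm+\eta=A(\pm\varepsilon\Delta_\iota)+U_\pm,\qquad U_\pm=\pm\varepsilon M+\eta+\xi_\pm .$$

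Let $v=2+\varepsilon^2\le3$ and $g(y)=\sqrt v\,\widehat\beta(y/\sqrt v)$. We claim that, for each sign,
$$\mathbb P\big(\ell(g(T_\pm+\eta)\mp\varepsilon\Delta_\iota)>2\rho\big)\le0.136. \tag{9.6}$$

In the sub-Gaussian case, $U_\pm/\sqrt v$ is sub-Gaussian given $\iota$, by (F2). Thus (2.2) bounds the probability by $0.1$.

In the Gaussian case, apply Lemma 9.2 conditionally on $\iota$, and then use (9.5). The divergence of the law of $(\iota,U_\pm)$ from the product of the law of $\iota$ and $\mathcal N(0,vI)$ is at most $\varepsilon^6m/4=1/400$. By Pinsker's inequality, the total variation distance is below $0.036$. Together with (2.2), this gives (9.6).

Let $\mathcal E$ be the set of triples $(t,t',x)$ such that
$$\ell\big(g(t+x)+g(t'+x)\big)\le4\rho\qquad\text{and}\qquad\ell\big(g(t+x)\big)\ge7\rho .$$
Since $\ell(\varepsilon\Delta_\iota)=9\rho$, inequality (9.6) gives
$$\mathbb P\big((T_+,T_-,\eta)\in\mathcal E\big)\ge0.728 .$$

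*Step 3. The vector $\eta$ is almost independent of $(T_+,T_-)$.* This is trivial in the sub-Gaussian case. In the Gaussian case we use strong data processing, as Hadar et al. (2019) do for the estimation of correlations.

The variables $G,\iota,\eta$ form a Markov chain. Using $x-\log(1+x)\le x^2/2$ for $x\ge0$, followed by $0\preceq I-\Sigma_\iota\preceq I$ and (9.5), we obtain
$$\mathrm{MI}(\eta;G)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(0,I+\varepsilon^2(I-\Sigma_\iota)),\mathcal N(0,I)\big)\le\frac{\varepsilon^4}4\,\mathbb E|I-\Sigma_\iota|_F^2\le\frac{\varepsilon^4m}4 .$$

Write $(T_+-T_-)/\sqrt2=\sqrt2\,\varepsilon G+\xi'$, where $\xi'$ is standard Gaussian and independent of $(G,\eta)$. The sum $T_++T_-$ is independent of $(G,\eta,\xi')$. Apply the second inequality of (F3) to the conditional law of $G$ given $\eta$, and average over $\eta$. This yields
$$\mathrm{MI}\big(\eta;(T_+,T_-)\big)\le2\varepsilon^2\,\mathrm{MI}(\eta;G)\le\frac{\varepsilon^6m}2=\frac1{200}.$$
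Let $\eta'$ be a copy of $\eta$ that is independent of $(T_+,T_-)$. By Pinsker's inequality, in both cases,
$$\mathbb P\big((T_+,T_-,\eta')\in\mathcal E\big)\ge0.728-0.05>\tfrac23 . \tag{9.7}$$

*Step 4. An odd cycle.* The pair $(T_+,T_-)$ is centered Gaussian, with variances $(1+\varepsilon^2)I$ and cross-covariance $-\varepsilon^2I$. The $3\times3$ matrix with diagonal entries $1+\varepsilon^2$ and other entries $-\varepsilon^2$ has smallest eigenvalue $1-\varepsilon^2\ge0$. Hence there are vectors $T_1,T_2,T_3$, independent of $\eta'$, such that each of the pairs $(T_1,T_2)$, $(T_2,T_3)$ and $(T_3,T_1)$ has the law of $(T_+,T_-)$.

By (9.7), with positive probability all three pairs, completed by $\eta'$, belong to $\mathcal E$. On this event the vectors $g_j=g(T_j+\eta')$ satisfy
$$14\rho\le2\ell(g_1)\le\ell(g_1+g_2)+\ell(g_2+g_3)+\ell(g_3+g_1)\le12\rho .$$
This contradiction excludes (b). $\square$

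**Proof of Theorem 6.1.** The vector $\sqrt n\,U/|U|_2$ is uniform on a sphere. The even moments of its unit linear forms are at most those of a standard normal variable, so it is sub-Gaussian. Part (i) follows from (3.1).

For (ii), set $t^2=6m+2\log(6/\alpha)$, and take $C_\alpha$ large enough that $t\le\sqrt n$. For each support of size $\min(2s,K)$, take a $1/2$-net of the unit sphere of the seminorm $|\Omega^{1/2}\cdot|_2$, modulo its kernel. The matrix $V$ vanishes almost surely on this kernel. The nets have at most $e^{3m}$ points in total, and $V\Delta$ is standard Gaussian at each of them.

By (3.1), Gaussian concentration and the union bound, the following inequalities hold with probability at least $1-\alpha$, simultaneously for all $\Delta\in\Theta_{2s}$:
$$|U|_2\le2\sigma\sqrt n,\qquad\|V\Delta\|_Z\le2t\,|\Omega^{1/2}\Delta|_2,\qquad|V\Delta|_2\le4\sqrt n\,|\Omega^{1/2}\Delta|_2 .$$

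Intersect this event with the one in (i). For $b\in\widehat{\mathcal C}(s,Z)$ and $\Delta=b-\beta$, we have $A\Delta=U-(Y-Xb)-V\Delta$. Therefore
$$\|A\Delta\|_Z\le4r\sigma+\frac{r|A\Delta|_2}{\sqrt n}+(4r+2t)\,|\Omega^{1/2}\Delta|_2 .$$
By (3.2) and (6.1), the sum of the last two terms is at most
$$\frac6{\sqrt{C_\alpha}}\Big(r+\frac{4r+2t}{\sqrt m}\Big)\|A\Delta\|_Z\le\frac12\|A\Delta\|_Z,$$
provided that $C_\alpha$ is large enough. Hence $\|A\Delta\|_Z\le8r\sigma$, and $\ell(\Delta)\le16r\sigma/\kappa^*(2s)$. This bounds the diameter. The second inequality follows from Theorems 5.1 and 5.2 at level $2s$. $\square$

**Proof of Theorem 7.1.** Throughout, $k$ is large in terms of $q$. Set
$$h=\Big\lfloor\frac d{128\log N}\Big\rfloor,\qquad a=\frac{k^2}B .$$
Then $c_q/\log k\le a\le1/2$. Divide $\{1,\dots,N\}$ into $k$ equal parts. Let $S$ consist of one uniform element from each part, chosen independently, and let $\mathbf 1_S$ be its indicator vector.

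*Step 1. Choice of $H$.* For a set $T$ of indices, let $P_T$ be the projector on the orthogonal complement of the columns of $H$ indexed by $T$. We show that a standard Gaussian matrix $H$ has the following properties with probability tending to one. We then fix such a matrix.

- **(H1)** Every set $T$ with $|T|\le d$ lies in a set $\overline T$ with $|\overline T|\le2d$ such that $|P_{\overline T}Hx|_2\ge\frac14\sqrt p\,|x|_2$ for all $2h$-sparse $x$ that vanish on $\overline T$.
- **(H2)** $|Hx|_2\le5\sqrt{d\log N}\,|x|_2$ for all $d$-sparse $x$.
- **(H3)** Given $H$, the vector $W=(a\mathbf 1_S+\xi^{(1)},\ aH\mathbf 1_S+\xi^{(2)})$ and its opposite have laws at total variation distance at most $k^{-1/4}$.

Property (H2) follows from (F4) with $t=2\sqrt{d\log N}$ and a union bound.

For (H1), we use a greedy closure, as is done for expander graphs. Call a pair of disjoint sets $(T,E)$ with $|E|=2h$ *degenerate* if the smallest singular value of $P_TH_E$ is below $\sqrt p/4$.

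Suppose that $|T|\le2d=p/2$. Given the columns in $T$, the matrix $P_TH_E$ is standard Gaussian in a space of dimension at least $p/2$. Since $2h\le p/25$, (F4) with $t=\sqrt p/4$ bounds the conditional probability of degeneracy by $e^{-p/32}$.

Set $j_0=\lfloor d/(2h)\rfloor$, so that $j_0\ge32\log(N+1)$. Consider chains with $|T_0|\le d$ and $T_j=T_{j-1}\cup E_j$ for $j\le j_0$, where $E_j$ has $2h$ elements and is disjoint from $T_{j-1}$. There are at most $(N+1)^{2d}=(N+1)^{p/2}$ such chains. By successive conditioning, all the pairs $(T_{j-1},E_j)$ of a given chain are degenerate with probability at most
$$e^{-j_0p/32}\le(N+1)^{-p}.$$
So, with probability tending to one, no chain is entirely degenerate. Starting from $T$, add sets that form degenerate pairs for as long as possible. The process stops before step $j_0$, at a set $\overline T$ that satisfies (H1).

For (H3), we use a second moment computation like that of Reeves, Xu and Zadik (2019). Let $v=1+a^2k\le k$. Compare the conditional law of $W$ with the symmetric law $\mathcal N(0,I_N)\otimes\mathcal N(0,vI_p)$.

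Let $O$ be the size of the intersection of two independent copies of $S$. It is binomial with parameters $k$ and $k/N$. Given the two copies, the first block contributes a factor $e^{a^2O}$ to the second moment. Each row of the second block contributes
$$\int\frac{\phi_2(y,y)}{\phi_1(y)}\,dy=\frac v{v-a^2O}\le v^{O/k}.$$
Here $\phi_1$ is the $\mathcal N(0,v)$ density, and $\phi_2$ is the centered bivariate normal density with variances $v$ and covariance $a^2O$. The inequality follows from the concavity of the logarithm. Since $p/k=64q$, the chi-square divergence satisfies
$$1+\mathbb E_H\chi^2\le\mathbb E\big(ek^{64q}\big)^O\le(1+e/k^2)^k\le e^{e/k}.$$
By Markov's inequality, $\chi^2\le k^{-1/2}$ with probability tending to one. Both $W$ and $-W$ are then within distance $k^{-1/4}/2$ of the symmetric law, which gives (H3).

*Step 2. Proof of (ii) and (iii).* We construct two dependent standard Gaussian vectors $\xi,\widetilde\xi\in\mathbb R^n$ and a random vector $\Delta$ such that, with probability $1-o(1)$,
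$$\widetilde\xi=\xi+A\Delta,\qquad\Delta\in\Theta_{s/2},\qquad\Delta_1=2ak. \tag{9.8}$$

By (H3), we can couple $(S,\xi^{(1)},\xi^{(2)})$ with a copy $(\widetilde S,\widetilde\xi^{(1)},\widetilde\xi^{(2)})$ so that, with probability at least $1-k^{-1/4}$,
$$\big(a\mathbf 1_S+\xi^{(1)},\ aH\mathbf 1_S+\xi^{(2)}\big)=\big(-a\mathbf 1_{\widetilde S}+\widetilde\xi^{(1)},\ -aH\mathbf 1_{\widetilde S}+\widetilde\xi^{(2)}\big).$$
Set $\gamma=a(\mathbf 1_S+\mathbf 1_{\widetilde S})$.

Given these variables, and independently for each $(j,i)$, draw standard normal variables $\xi^{(3)}_{ji}$ and $\widetilde\xi^{(3)}_{ji}$ so that $\xi^{(3)}_{ji}+\gamma_j$ and $\widetilde\xi^{(3)}_{ji}$ are maximally coupled. Set
$$\theta_{ji}=\widetilde\xi^{(3)}_{ji}-\xi^{(3)}_{ji}-\gamma_j .$$
The conditional probability that $\theta_{ji}\neq0$ is at most $0.4\gamma_j$. The number of non-zero $\theta_{ji}$ thus has conditional mean and variance at most $0.8akB=0.8k^3$. It is at most $k^3$ with probability $1-o(1)$.

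Complete $(\gamma,\theta)$ to the unique vector $\Delta$ with $F\Delta=0$. Take $\widetilde\xi^{(4)}=\xi^{(4)}$, independent of the rest. The conditional law of each third block is standard Gaussian whatever the first two blocks are. Hence $\xi$ and $\widetilde\xi$ are standard Gaussian. At most $2k$ groups of $\Delta$ are non-zero, so with probability $1-o(1)$,
$$|J(\Delta)|\le1+2k+2k^3+k^3\le s/2.$$
This proves (9.8).

For any system $Z$, (3.1) shows that (9.8) and the bounds $\|\xi\|_Z\le3$ and $\|\widetilde\xi\|_Z\le3$ hold together with positive probability. Therefore $\kappa(s,Z)\le3/(ak)$. This gives (ii).

With probability at least $1-2\alpha-o(1)$, (9.8) holds and both $\xi$ and $\widetilde\xi$ lie in $\mathcal K$. For $Y=A\beta+\xi$, the vectors $\beta$ and $\beta-\Delta$ then belong to $\Theta_s$, and their residuals are $\xi$ and $\widetilde\xi$. Both lie in $\widehat{\mathcal C}_{\mathcal K}$, and their first coordinates differ by $2ak$. This gives (iii).

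*Step 3. Estimation on the kernel of $F$.* Suppose that $\beta\in\Theta_{2qs}$ and $F\beta=0$. Using only the first three blocks of (7.1), we estimate $\beta_1=\sum_j\gamma_j$ to within $C_q\sqrt k$ with probability at least $0.95$.

If $(\gamma_j,\theta_j)$ has $j_1\ge1$ non-zero entries, the choice of $Q$ implies that $\psi_j$ has at most $j_1-1$ zero entries. Each non-zero group therefore has more than $k^2$ non-zero entries. Hence there are at most $2qs/k^2=d$ non-zero groups.

Call a group *heavy* if $|J(\theta_j)|>B/2$. The number of heavy groups is an integer not exceeding $4qs/B\le d/(128\log N)$. It is therefore at most $h$.

Let $\mu_j=(\gamma_j+\theta_{ji})_{i\le B}$ and $t=4\sqrt{B\log N}$. By the usual chi-square and normal tail bounds, with probability $1-O(1/N)$ we have, for all $j$,
$$\big||\xi_j^{(3)}|_2^2-B\big|\le t,\qquad|\mu_j^T\xi_j^{(3)}|\le2\sqrt{\log N}\,|\mu_j|_2 .$$
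We work on this event. Set
$$T=\{j:\ |Y_j^{(3)}|_2^2>B+t\}.$$
The set $T$ contains only non-zero groups, so $|T|\le d$. For $j\notin T$ we have $|\mu_j|_2^2\le2t+4\sqrt{\log N}\,|\mu_j|_2$, which implies $|\mu_j|_2^2\le5t$. If in addition $j$ is not heavy, then $|\mu_j|_2^2\ge B\gamma_j^2/2$. In that case
$$\gamma_j^2\le10t/B\le4/k .$$

Let $\overline T$ be given by (H1), according to a fixed rule. Write $\gamma=\gamma_{\overline T}+x+x'$, where $\gamma_{\overline T}$ is the restriction of $\gamma$ to $\overline T$, and $x$ is its restriction to the heavy groups outside $\overline T$. Then $x$ is $h$-sparse, $x'$ is $d$-sparse, and $|x'|_\infty\le2/\sqrt k$. In particular,
$$|x'|_1\le C_q\sqrt k,\qquad|x'|_2\le C_q .$$

Let $\widehat x$ minimize $|P_{\overline T}(Y^{(2)}-Hw)|_2$ over the $h$-sparse vectors $w$ that vanish on $\overline T$. With probability $1-o(1)$, we have $|\xi^{(2)}|_2\le2\sqrt p$. Then (H1), the optimality of $\widehat x$, and (H2) give
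$$\tfrac14\sqrt p\,|\widehat x-x|_2\le2\big(|Hx'|_2+|\xi^{(2)}|_2\big)\le C_q\sqrt{p\log N}.$$
Hence $|\widehat x-x|_1\le C_q\sqrt{2h\log N}\le C_q\sqrt k$.

Define
$$\widehat\beta_1=\sum_{j\in\overline T}Y_j^{(1)}+\sum_j\widehat x_j,$$
and set $\widehat\beta_1=0$ if $|T|>d$. On the events above,
$$|\widehat\beta_1-\beta_1|\le\Big|\sum_{j\in\overline T}\xi_j^{(1)}\Big|+|\widehat x-x|_1+|x'|_1 .$$
The set $\overline T$ is independent of $\xi^{(1)}$. The first term is therefore at most $3\sqrt{2d}$ outside an event of probability $0.01$. This proves the claim of Step 3, uniformly in $\beta$.

*Step 4. Proof of (i).* Now let $\beta\in\Theta_{qs}$ be arbitrary. Let $\beta^0$ minimize $|Y^{(4)}-\Lambda Fb|_2$ over $b\in\Theta_{qs}$. Then
$$|F(\beta-\beta^0)|_2\le2|\xi^{(4)}|_2/\Lambda.$$
Let $\Delta$ be the orthogonal projection of $\beta-\beta^0$ on $\{w\in\ker F:J(w)\subseteq J(\beta-\beta^0)\}$. There are finitely many supports. Hence a constant $C_F$, depending only on $F$, satisfies
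$$|\beta-\beta^0-\Delta|_2\le C_F|\xi^{(4)}|_2/\Lambda .$$

Let $A_0$ and $Y_0$ denote the first three blocks of $A$ and $Y$. Given $\xi^{(4)}$, the vector $\Delta\in\Theta_{2qs}\cap\ker F$ is fixed, and
$$Y_0-A_0\beta^0\sim\mathcal N\big(A_0(\beta-\beta^0),I\big).$$
Choose $\Lambda$ so large that, with probability at least $0.99$, this law is within total variation distance $0.01$ of $\mathcal N(A_0\Delta,I)$ and $|\beta_1-\beta_1^0-\Delta_1|\le1$. The choice does not depend on $\beta$, and Step 2 is valid for every $\Lambda$.

Apply the estimator of Step 3 to $Y_0-A_0\beta^0$, and add $\beta^0_1$. The error is at most $C_q\sqrt k+1$ with probability greater than $0.9$. This proves (i).

Finally, $K=1+N(1+B+k^2)$ and $n=K+p$ are both at most $s^{C_q}$. $\square$

**Proof of Proposition 8.1.** All sensitivities are taken at level $2s$, and $\Delta$ ranges over $\Theta_{2s}$. If $Z$ is optimal for $A$, then (3.2) gives $\|(\widehat A-A)\Delta\|_Z\le\frac14\|A\Delta\|_Z$. The optimal sensitivity of $\widehat A$ is therefore at least $\frac38\kappa^*(2s)$.

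Next, $|A\Delta|_2\le2|\widehat A\Delta|_2\le12\sqrt m\,\|\widehat A\Delta\|_{\widehat Z}$. Together with the assumption, this gives $\|A\Delta\|_{\widehat Z}\ge\frac12\|\widehat A\Delta\|_{\widehat Z}$. Thus, for the matrix $A$,
$$\kappa(2s,\widehat Z)\ge\tfrac3{32}\kappa^*(2s),\qquad|A\Delta|_2\le24\sqrt m\,\|A\Delta\|_{\widehat Z}.$$
Up to constants, these are the only properties of an optimal system used in the proof of Theorem 6.1. $\square$
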